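# The Sample Complexity of Compressed Maximum Likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

Compressed maximum likelihood (CML) fits a model by maximizing the likelihood of a summary of the sample. We ask how many observations it needs when one possibly randomized compressor must serve every well-specified model, and the loss is the largest error over a family of bounded tests. For every finite family on a finite domain, and every accuracy $\varepsilon$ below an absolute constant, we determine this number up to logarithms of the domain and family sizes. It is governed by combinatorial discrepancy. For $\varepsilon$ polynomially small in the domain size, we determine it up to absolute constants by a Dirichlet eigenvalue. For binary tests, it is bounded over all finite subdomains if and only if the Littlestone dimension is finite. In particular, CML can need $\varepsilon^{-3}$ observations where the empirical distribution has rate $\varepsilon^{-2}$, and it needs order $\sqrt D$ rather than $\log D$ observations to estimate $D$ marginals.

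## 1. Introduction

Maximum likelihood (ML) can be applied to almost any model, but it can be far from optimal on finite samples. Discarding part of the data sometimes repairs it. The best-known example is profile maximum likelihood (Orlitsky et al., 2004), which forgets the names of the symbols and is sample-optimal for several symmetric functionals at moderate accuracy (Acharya et al., 2017).

Hao & Orlitsky (2021) turned this example into a general method, *compressed maximum likelihood*. This paper determines how much that method can achieve for losses defined by linear tests.

### 1.1. Competitive Guarantees for ML

Extending an argument of Acharya et al. (2017), Hao and Orlitsky proved the following. Suppose that, under every distribution in the model, the compressed sample lies in some $m$-element set with probability $1-\gamma$. Suppose also that some estimator based on it has error at most $\varepsilon$ with probability $1-\delta$. Then CML has error at most $2\varepsilon$ with probability at least $1-\gamma-m\delta$. With a quantile compressor, they learned distributions with $r$ crossings on $N$ points from $O(r\log N/\varepsilon^3)$ observations.

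Their condition is sufficient, but it does not identify the best compressor. It also leaves open whether a rate such as $\varepsilon^{-3}$ can be forced by ML itself. Sharper competitive bounds and their limitations are known for the profile (Han & Shiragur, 2021; Han, 2021). We optimize over all compressors.

### 1.2. Universal Compressors

Let $\mathcal X$ be a domain of $N$ points and $\Delta$ the set of distributions on it. Let $\mathcal F$ be a family of $k$ *tests* $f:\mathcal X\to[0,1]$. To fix the scale, we assume throughout that $f_0(x_0)=0$ and $f_0(x_1)=1$ for some $f_0\in\mathcal F$ and $x_0,x_1\in\mathcal X$. Write $pf$ for the mean of $f$ under $p$, and $F$ for the matrix $(f(x))_{f,x}$. The loss is
$$d(p,q):=\max_{f\in\mathcal F}|pf-qf|=\|Fp-Fq\|_\infty .$$
Total variation and the Kolmogorov distance are examples.

A *compressor* is a randomized map from $\mathcal X^n$ to any measurable space. It has densities $\kappa(y\mid z)$ with respect to some measure $\mu$. The likelihood of $q\in\Delta$ given the output $y$ is
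$$L_y(q):=\sum_{z\in\mathcal X^n}q^n(z)\,\kappa(y\mid z).$$

**Definition 1.** A compressor is *$\varepsilon$-universal* if the following holds for every closed model $\mathcal P\subseteq\Delta$ and every $p\in\mathcal P$. When $Y$ is computed from $Z\sim p^n$, with probability at least $0.9$ all maximizers of $L_Y$ over $\mathcal P$ are within $\varepsilon$ of $p$. We denote by $n_\varepsilon(\mathcal F)$ the least $n$ for which such a compressor exists.

Thus the compressor may depend on the loss and the accuracy, while the model enters only through the likelihood maximization. Any compressor that meets Hao and Orlitsky's conditions on $\Delta$, with $\gamma+m\delta\le0.1$, is $2\varepsilon$-universal.

The question becomes trivial if the compressor may know $\mathcal P$. It can then run any estimator that is $\varepsilon$-accurate on $\mathcal P$ with probability $0.9$, and output the nearest point $y$ of a maximal subset of $\mathcal P$ with pairwise distances above $2\varepsilon$. The distribution $y$ produces the output $y$ with probability at least $0.9$, so every maximizer does too and hence lies within $4\varepsilon$ of $y$. CML is then $8\varepsilon$-accurate.

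Call $y$ *$\varepsilon$-good for $p$* if $L_y(q)<L_y(p)$ whenever $d(p,q)>\varepsilon$. A compressor is $\varepsilon$-universal exactly when, for every $p$, its output is $\varepsilon$-good for $p$ with probability at least $0.9$. For the nontrivial direction, take $\mathcal P=\{p\}\cup\{q:d(p,q)\ge\varepsilon+1/j\}$ and let $j\to\infty$.

## 2. Main Results

The letters $c,C$ denote positive absolute constants that may change from line to line, and $\varepsilon_0\le1/100$ is a fixed small absolute constant. Logarithms are natural.

### 2.1. Information in Place of Cardinality

Our first result replaces the number of typical outputs by the information that the output carries about the sample. An *estimator* is a compressor with values in $\mathbb R^{\mathcal F}$. We write $\hat q_m$ for the empirical distribution of $m$ observations from $q$.

**Theorem 1.** *Suppose an estimator on $n$ observations satisfies, for every $p$, with probability at least $0.95$,*
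$$\|Y-Fp\|_\infty\le\varepsilon\quad\text{and}\quad\kappa(Y\mid Z)\le e^{I}L_Y(p),$$
*where $I\ge0$. If $m\varepsilon^2\ge2I+12$ and $\mathbb E\,d(\hat q_m,q)\le\varepsilon/2$ for all $q$, then $n_{4\varepsilon}(\mathcal F)\le n+m$.*

*Proof.* Compute $Y$ from the first $n$ observations, and draw $U$ uniformly from $[0,\kappa(Y\mid Z)]$. Let $B$ indicate whether $Y$ is within $2\varepsilon$ of the empirical test means of the other $m$ observations. The compressor outputs $(Y,U,B)$. The likelihood of $q$ at $(y,u,1)$ is
$$S_q(y,u)\cdot\Pr\big(\|y-F\hat q_m\|_\infty\le2\varepsilon\big),\qquad S_q(y,u):=q^n\{z:\kappa(y\mid z)\ge u\}\le1 .$$

Under $p$, the pair $(Y,U)$ has density $S_p$. The region $\{0\le u\le e^IL_y(p)\}$ has measure $e^I$. Hence the pair lies in this region while $S_p(Y,U)<0.01e^{-I}$ with probability at most $0.01$. By McDiarmid's inequality, for every $q$,
$$\Pr\big(d(\hat q_m,q)>\varepsilon\big)\le e^{-m\varepsilon^2/2}\le\delta:=e^{-I-6}.$$

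So with probability at least $0.94-\delta>0.9$, we have $\|Y-Fp\|_\infty\le\varepsilon$, $B=1$, and $S_p(Y,U)\ge0.01e^{-I}$. The likelihood of $p$ is then at least $0.01e^{-I}(1-\delta)>\delta$. If $d(p,q)>4\varepsilon$, then $\|Y-Fq\|_\infty>3\varepsilon$, and the likelihood of $q$ is at most $\delta$. □

The variable $U$ is the auxiliary variable of slice sampling (Neal, 2003). The hypothesis is a form of approximate max-information (Dwork et al., 2015).

### 2.2. The Price of Maximum Likelihood

**All accuracies.** The factorization norm $\gamma_2(A)$ of a matrix is the minimum of $\max_i\|a_i\|_2\cdot\max_j\|b_j\|_2$ over representations $A_{ij}=\langle a_i,b_j\rangle$. Let $F_S$ consist of the columns of $F$ indexed by $S$, and define
$$\Gamma(s):=\max_{|S|\le s}\gamma_2(F_S),\qquad s_\varepsilon(\mathcal F):=\min\{s\in\mathbb Z_{\ge1}:\Gamma(s)\le\varepsilon s\}.$$
Up to factors logarithmic in $k$, $\Gamma(s)$ is the largest combinatorial discrepancy of $\mathcal F$ on at most $s$ points (Matoušek et al., 2020).

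**Theorem 2.** *For every family $\mathcal F$ of $k$ tests on $N$ points and every $\varepsilon\le\varepsilon_0$,*
$$c\,\frac{s_\varepsilon(\mathcal F)}{\varepsilon}\ \le\ n_\varepsilon(\mathcal F)\ \le\ C\log(2k)\sqrt{\log N}\;\frac{s_\varepsilon(\mathcal F)}{\varepsilon}.$$

Since $s_\varepsilon\le\lceil\varepsilon^{-2}\rceil$, the rate $\varepsilon^{-3}$ is always attainable up to these logarithms.

Closely related discrepancy quantities govern differentially private query release under mean squared error (Muthukrishnan & Nikolov, 2012; Nikolov et al., 2013; Nikolov, 2015). Definition 1 imposes no privacy or stability requirement. Our lower bound extracts one from the success of ML.

**High accuracy.** For a matrix $A$ with $m$ columns, call $u:\mathbb R^m\to\mathbb R$ *admissible* if it is Lipschitz, has compact support contained in $\{\xi:\|A\xi\|_\infty\le1\}$, and satisfies $\|u\|_2=1$. For a probability vector $v$, put
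$$\lambda_v(A):=\inf_{u\text{ admissible}}\sum_iv_i\|\partial_iu\|_2^2,\qquad\omega(A):=\sup_v\sqrt{\lambda_v(A)} .$$
Let $\omega(\mathcal F):=\omega(A)$ for the matrix $A_{fx}=f(x)-f(x_0)$, $x\ne x_0$. For this matrix, $\lambda_v$ is the bottom of the Dirichlet spectrum of $-\sum_iv_i\partial_i^2$ on the unit ball of the loss.

**Theorem 3.** *For every finite family $\mathcal F$ on $N$ points and every $\varepsilon\le c/N^2$,*
$$c\,\frac{\omega(\mathcal F)}{\varepsilon^2}\le n_\varepsilon(\mathcal F)\le C\,\frac{\omega(\mathcal F)}{\varepsilon^2}.$$

**Examples.** The empirical distribution needs only $O(\log(2k)/\varepsilon^2)$ observations. No universal compressor comes close to this in general.

**Corollary 1.** *Let $\varepsilon\le\varepsilon_0$.*

1. *For the $D$ coordinate functions on $\{0,1\}^D$, $n_\varepsilon=\Theta(\sqrt D/\varepsilon^2)$.*
2. *For the parities on $\{0,1\}^D$ and $\varepsilon\ge2^{-D/2}$, $c/\varepsilon^3\le n_\varepsilon\le CD^{3/2}/\varepsilon^3$.*
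3. *For halfspaces on $\{1,\dots,M\}^D$, with $D\ge2$ fixed and $M\ge1/\varepsilon$, $n_\varepsilon=\varepsilon^{-3+2/(D+1)}$ up to factors polylogarithmic in $M$.*

**Infinite domains.** For binary tests on an arbitrary domain, let $n^*_\varepsilon(\mathcal F)$ be the supremum of $n_\varepsilon$ over restrictions to finite subdomains on which some test is nonconstant. Let $\mathrm{Ld}$ and $\mathrm{Ld}^*$ be the Littlestone dimensions of the family and of its dual. It is known that $\mathrm{Ld}^*\le2^{2^{\mathrm{Ld}+2}}$ (see Ghazi et al., 2021).

**Theorem 4.** *Let $\mathcal F$ be a family of $\{0,1\}$-valued tests with a nonconstant member and $1\le\mathrm{Ld}\le\infty$. For $\varepsilon\le\varepsilon_0$,*
$$c\log^*\mathrm{Ld}\le n_\varepsilon^*(\mathcal F)\le\mathrm{poly}(\mathrm{Ld},\mathrm{Ld}^*,1/\varepsilon).$$
*In particular, $n^*_\varepsilon(\mathcal F)$ is finite if and only if $\mathrm{Ld}$ is finite.*

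The same condition characterizes online learning and private learning (Littlestone, 1988; Alon et al., 2019; Bun et al., 2020). It fails for the Kolmogorov distance on $\mathbb R$. This does not conflict with the continuous estimator of Hao and Orlitsky, which restricts the model and conditions on a data-dependent partition.

## 3. Preliminaries

The norm $\gamma_2$ dominates every entry, equals $1$ on rank-one sign matrices, and is unchanged when columns are repeated. Put $\|W\|_\square:=\max_{\sigma_i=\pm1}\sum_j|\sum_i\sigma_iW_{ij}|$. Grothendieck's inequality gives
$$\langle W,A\rangle\le2\gamma_2(A)\|W\|_\square .\tag{1}$$

**Lemma 1.** *We have $1\le\Gamma(s)\le\sqrt s$ and $1/\varepsilon\le s_\varepsilon\le\lceil\varepsilon^{-2}\rceil$. For $K\ge1$, $s_\varepsilon\le\lceil K^2\rceil s_{K\varepsilon}$.*

*Proof.* Split at most $js$ columns into $j$ groups of size at most $s$. Factor each group with column vectors of norm at most one, and take the direct sum. This gives $\Gamma(js)\le\sqrt j\,\Gamma(s)$. All claims follow from this and $\Gamma(1)=1$. □

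**Lemma 2.** *For every matrix $A$, $\omega(A)=\inf_u\max_i\|\partial_iu\|_2$ over admissible $u$, and $\gamma_2(A)\le2\omega(A)$. In particular, $\omega(\mathcal F)\ge1/2$.*

*Proof.* If $u_1,u_2$ are admissible and $t\in[0,1]$, then $u=(tu_1^2+(1-t)u_2^2)^{1/2}$ is admissible. By Cauchy–Schwarz, $(\partial_iu)^2\le t(\partial_iu_1)^2+(1-t)(\partial_iu_2)^2$ almost everywhere. Hence the vectors that dominate $(\|\partial_iu\|_2^2)_i$ for some admissible $u$ form a convex set, and the minimax theorem gives the first claim.

Integration by parts gives
$$A_{fi}=\int\big[(A\xi)_f\,u(\xi)\big]\big[-2\partial_iu(\xi)\big]\,d\xi .\tag{2}$$
The first bracket has $L^2$ norm at most $1$, which proves the second claim. The last follows from the entry $f_0(x_1)-f_0(x_0)=1$. □

## 4. Upper Bounds

### 4.1. Stable Estimators

Let $\hat p$ be the empirical distribution of the input $z$. Call an estimator *$\eta$-stable* if

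- $\mathbb E\|Y-F\hat p\|_\infty\le\eta$ for every $z$, and
- its output laws on any two inputs differing in one entry have KL divergence at most $\eta^2$.

**Lemma 3.** *If an $\eta$-stable estimator exists on $n\ge\eta^{-2}$ observations, then $n_{320\eta}(\mathcal F)\le2n$.*

*Proof.* Let $Z\sim p^n$. By independence, the chain rule, and convexity of the divergence,
$$I(Z;Y)\le\sum_iI(Z_i;Y\mid Z_{-i})\le n\eta^2 .$$
Let $g\in\pm\mathcal F$ be a signed test at which $\|Y-Fp\|_\infty$ is attained. It is a function of $Y$, so the information bound on selection bias (Russo & Zou, 2016; Xu & Raginsky, 2017) gives $\mathbb E(\hat p-p)g\le\sqrt{I(Z;Y)/(2n)}\le\eta$. Therefore $\mathbb E\|Y-Fp\|_\infty\le2\eta$ and $\mathbb E\,d(\hat p,p)\le3\eta$.

The variable $\log(\kappa(Y\mid Z)/L_Y(p))$ has mean $I(Z;Y)$, and its negative part has mean at most $1$. Its positive part thus has mean at most $2n\eta^2$. Two applications of Markov's inequality verify the hypotheses of Theorem 1 with $\varepsilon=80\eta$, $I=80n\eta^2$, and $m=n$. □

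### 4.2. Splitting the Tests

The next lemma turns a bound on small sets of columns into a decomposition of the whole matrix.

**Lemma 4.** *Let $\Gamma=\Gamma(s)$. For every $q\in\Delta$ there is a decomposition $F=A+B$ such that $\gamma_2(A)\le2\Gamma$ and every row $B_f$ satisfies $qB_f^2\le16\Gamma^2/s$.*

*Proof.* For a probability vector $w$ on $\mathcal F$, let $A$ minimize
$$R^2:=\sum_fw_f\,qB_f^2,\qquad B=F-A,$$
over the compact convex set $\{\gamma_2(A)\le2\Gamma\}$. By the minimax theorem, it suffices to show that $R\le4\Gamma/\sqrt s$ for each $w$.

Set $W_{fx}:=w_fq(x)B_{fx}$. First-order optimality says that $A$ maximizes $\langle W,\cdot\rangle$ over the same set. Comparing with multiples of rank-one sign matrices gives
$$\langle W,F\rangle=R^2+\langle W,A\rangle\ge R^2+2\Gamma\|W\|_\square .\tag{3}$$

Draw $X_1,\dots,X_s$ independently from $q$, and set $\widehat W_{fi}:=w_fB_{fX_i}/s$. Applying (1) to the sampled columns of $F$ and taking expectations gives
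$$\langle W,F\rangle\le2\Gamma\,\mathbb E\|\widehat W\|_\square .\tag{4}$$

For $\sigma\in\{\pm1\}^{\mathcal F}$, let $h_\sigma:=\sum_f\sigma_fw_fB_f$. Then $\|W\|_\square=\max_\sigma q|h_\sigma|$ and $\|\widehat W\|_\square=\max_\sigma s^{-1}\sum_i|h_\sigma(X_i)|$. With independent uniform signs $\zeta_i$, symmetrization and contraction yield
$$\mathbb E\|\widehat W\|_\square-\|W\|_\square\le\frac2s\,\mathbb E\max_\sigma\sum_i\zeta_ih_\sigma(X_i)=\frac2s\sum_fw_f\,\mathbb E\Big|\sum_i\zeta_iB_{fX_i}\Big|\le\frac{2R}{\sqrt s}.$$
Together with (3) and (4), this gives $R^2\le4\Gamma R/\sqrt s$. □

### 4.3. An Estimator for All Accuracies

We estimate the part $A$ with the Gaussian factorization mechanism (Nikolov et al., 2013), and the part $B$ with private multiplicative weights (Hardt & Rothblum, 2010; Hardt et al., 2012). A second weight sequence limits the total influence of each point. The resulting accounting resembles that for private set cover (Gupta et al., 2010).

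Fix $s$, and let $\Gamma=\Gamma(s)$, $\Lambda=\lceil\log N\rceil$, $T=s\Lambda$, and $\beta=s\log(2k)$. Let $q_1$ and $r_1$ be uniform on $\mathcal X$. For $t=1,\dots,T$:

1. Choose, by a fixed rule, a decomposition $F=A^t+B^t$ as in Lemma 4 for $(q_t+r_t)/2$. Let $\mathcal B_t$ be the list of the $2k$ functions $\pm B^t_f/(4\Gamma)$.
2. Draw $b_t$ from $\mathcal B_t$, giving $b$ probability proportional to $\exp(\beta(\hat p-q_t)b)$.
3. Set $q_{t+1}\propto q_te^{b_t}$ and $r_{t+1}\propto r_t(1+b_t^2)$.

Then factor $T^{-1}\sum_tA^t_{fx}=\langle a_f,\phi_x\rangle$ by a fixed rule, with $\|a_f\|_2\le2\Gamma$ and $\|\phi_x\|_2\le1$. With $G$ a standard Gaussian vector, compute
$$V:=\sum_x\hat p(x)\phi_x+\frac G\beta,\qquad Y_f:=\langle a_f,V\rangle+\frac1T\sum_tq_tB^t_f ,$$
and output $Y$.

**Lemma 5.** *For every input, $\mathbb E\|Y-F\hat p\|_\infty\le20\Gamma/s$. If $n\ge2\beta$, the output laws on inputs differing in one entry have divergence at most $26\Lambda\beta^2/n^2$.*

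*Proof.* Each $b\in\mathcal B_t$ satisfies $|b|\le1$, $q_tb^2\le2/s$, and $r_tb^2\le2/s$. We use the inequality $e^a\le1+a+a^2$ for $|a|\le1$.

**Accuracy.** We have $\log(q_te^{b_t})\le q_tb_t+2/s$. Since $q_{T+1}(x)\le1$, every $x$ satisfies
$$\sum_t\big(b_t(x)-q_tb_t\big)\le\log N+2T/s\le3\Lambda .$$
Averaging over $x\sim\hat p$ gives $\sum_t(\hat p-q_t)b_t\le3\Lambda$. In Step 2, the expected value of $(\hat p-q_t)b_t$ is within $\log(2k)/\beta=1/s$ of its maximum over $\mathcal B_t$. Hence
$$\mathbb E\,\frac1T\sum_t\|B^t(\hat p-q_t)\|_\infty\le4\Gamma\Big(\frac{3\Lambda}T+\frac1s\Big)=\frac{16\Gamma}s .$$
The Gaussian term contributes at most $2\Gamma\sqrt{2\log(2k)}/\beta\le4\Gamma/s$.

**Stability.** Since $r_{T+1}(x)\le1$ and $\log(1+a)\ge a/2$ on $[0,1]$, every run and every $x$ satisfy
$$\sum_tb_t(x)^2\le2(\log N+2T/s)\le6\Lambda .\tag{5}$$

Replace an entry $x$ of the input by $x'$. Given the same history, let $P$ and $Q$ be the laws of $b_t$ before and after the replacement. Then $Q\propto Pe^{-\xi}$, where $\xi(b)=\beta(b(x)-b(x'))/n\in[-1,1]$. Therefore
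$$\mathrm{KL}(P\|Q)=\mathbb E_P\xi+\log\mathbb E_Pe^{-\xi}\le\mathbb E_P\xi^2 .$$
By the chain rule and (5), the divergence for $(b_1,\dots,b_T)$ is at most $24\Lambda\beta^2/n^2$. Given this sequence, the mean of $V$ moves by at most $2/n$, which adds at most $2\beta^2/n^2$. The output is a function of the sequence and $V$. □

*Proof of the upper bound in Theorem 2.* Let $\eta=\varepsilon/320$, $s=s_{\eta/20}$, and $n=\lceil6\beta\sqrt\Lambda/\eta\rceil$. By Lemma 5, the estimator is $\eta$-stable. By Lemma 1, $n\ge\eta^{-2}$ and $s\le Cs_\varepsilon$. Apply Lemma 3. □

### 4.4. An Estimator for High Accuracy

Here we add noise of nearly least Fisher information on the unit ball of the loss. Such densities are classical in minimax estimation of a bounded mean (Bickel, 1981), and bounded noise has been used for private query release (Dagan & Kur, 2022). A small Gaussian component keeps the divergence finite.

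**Lemma 6.** *Let $U$ have density $u^2$, where $u$ is Lipschitz with compact support. Let $G$ be an independent standard Gaussian vector, and let $g$ be the density of $\eta U+\sigma G$. If $\tau:=\|h\|_2^2/\sigma^2\le1$, then*
$$\mathrm{KL}\big(g(\cdot-h)\,\|\,g\big)\le8\|\partial_hu\|_2^2/\eta^2+2\tau^2,\qquad\partial_hu:=\langle h,\nabla u\rangle.$$

*Proof.* Let $W=\eta U+\sigma G$ and $J=\langle h,G\rangle/\sigma$. Then $g(W-h)/g(W)=\mathbb E[e^{J-\tau/2}\mid W]$. Write $e^{J-\tau/2}=1+J+R$, so that $\mathbb ER^2=e^\tau-1-\tau\le\tau^2$.

Differentiating the convolution $g$ in each of its two factors gives
$$\mathbb E[J\mid W]=-\partial_h\log g(W)=-\frac2\eta\,\mathbb E\Big[\frac{\partial_hu(U)}{u(U)}\,\Big|\,W\Big].$$
By Jensen's inequality, the $\chi^2$ divergence is at most $8\|\partial_hu\|_2^2/\eta^2+2\tau^2$. It dominates the KL divergence. □

*Proof of the upper bound in Theorem 3.* Let $A$ be the matrix defining $\omega=\omega(\mathcal F)$. By Lemma 2, choose an admissible $u$ with $\max_i\|\partial_iu\|_2\le2\omega$. Put $\eta=\varepsilon/640$, $\sigma=\eta/N$, and $n=\lceil16\omega/\eta^2\rceil\ge8/\eta^2$. Output
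$$Y=F\hat p+A(\eta U+\sigma G).$$
The expected error is at most $\eta+\sigma\mathbb E\|G\|_1\le2\eta$.

The output is a function of $(\hat p(x))_{x\ne x_0}+\eta U+\sigma G$. Changing one observation shifts this vector by some $h$ with $\|\partial_hu\|_2\le4\omega/n$. Since $\eta\le N^{-2}$, we also have $\tau\le2N^2/(n\eta)^2\le\eta/32$. By Lemma 6, the divergence is at most $128\omega^2/(n\eta)^2+2\tau^2\le\eta^2$. The estimator is thus $2\eta$-stable, and Lemma 3 applies. □

## 5. Lower Bounds

Fix an $\varepsilon$-universal compressor on $n$ observations, with $\varepsilon\le\varepsilon_0$. It distinguishes the two distributions on $\{x_0,x_1\}$ that give $x_1$ mass $1/2\pm\varepsilon$, so $n\ge c/\varepsilon^2$. Extra observations can be ignored. At the cost of a constant factor, we therefore assume $n\varepsilon^2\ge1$ in Sections 5.2 and 5.3. Section 5.1 does not use this assumption.

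### 5.1. Accurate ML Reveals Little

Let $M_y:=\max_{q\in\Delta}L_y(q)$, and let $q_y$ be a measurable choice of maximizer. Call $y$ *regular for $p$* if it is $2\varepsilon$-good for $p$ and
$$M_y\le e^{I}L_y(p),\qquad I:=576n\varepsilon^2 .$$
In that case $d(q_y,p)\le2\varepsilon$.

**Lemma 7.** *There is a compressor on $n$ observations whose output, for every $p$, is regular for $p$ with probability at least $0.9$.*

*Proof.* Before applying the given compressor, independently replace each observation by $x_0$ with probability $1/4$ and by $x_1$ with probability $1/4$. The new likelihood of $q$ is $L_y(\tilde q)$, where $\tilde q=q/2+(\delta_{x_0}+\delta_{x_1})/4$ and $L_y$ is the old likelihood.

With probability at least $0.9$, $y$ is $\varepsilon$-good for $\tilde p$ under the old likelihood. Fix such a $y$. Since $d(\tilde p,\tilde q)=d(p,q)/2$, it is $2\varepsilon$-good for $p$ under the new likelihood. It remains to bound $L_y(\tilde q)$ when $d(\tilde p,\tilde q)\le\varepsilon$.

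Let $h=f_0-\tilde qf_0$. Then $|h|\le1$ and $\tilde qh^2\ge1/8$. The distributions $q_\pm=\tilde q\,(1\pm24\varepsilon h)$ move the mean of $f_0$ by at least $3\varepsilon$, so both are farther than $\varepsilon$ from $\tilde p$. By Cauchy–Schwarz,
$$L_y(\tilde p)>\sqrt{L_y(q_+)L_y(q_-)}\ge(1-576\varepsilon^2)^{n/2}L_y(\tilde q)\ge e^{-I}L_y(\tilde q).\qquad\square$$

From now on, we use the compressor of Lemma 7. When $L_y(p)>0$, let $\bar p_y:=\mathbb E[\hat p\mid Y=y]$ under $Z\sim p^n$. Writing $L_y(q)/L_y(p)$ as a posterior expectation and applying Jensen's inequality gives
$$\log\frac{L_y(q)}{L_y(p)}\ge n\sum_x\bar p_y(x)\log\frac{q(x)}{p(x)} .$$
This is the inequality behind the EM algorithm (Dempster et al., 1977). Taking $q=\bar p_y$ yields
$$n\,\mathrm{KL}(\bar p_y\|p)\le\log\frac{M_y}{L_y(p)} .\tag{6}$$
So a regular output changes the law of a randomly chosen observation by only $O(\varepsilon^2)$ in divergence.

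### 5.2. From Likelihoods to Eigenvalues

Let $\Theta\subset\mathbb R^m$ be a closed axis-parallel cube of side $a$. Let $\theta\mapsto p_\theta\in\Delta$ be polynomial, with support independent of $\theta\in\Theta$. Let $A$ be a matrix such that $Fp_\theta-A\theta$ is constant. For a probability vector $v$, write $|\xi|_v=(\sum_iv_i\xi_i^2)^{1/2}$, and set
$$H:=\sup\Big\{\Big|\sum_xp'(x)\nabla_\theta\log p_\theta(x)\Big|_v:\ \theta\in\Theta,\ p'\in\Delta,\ \mathrm{KL}(p'\|p_\theta)\le578\varepsilon^2\Big\}.$$

**Lemma 8.** $\ \sqrt{\lambda_v(A)}\le C\big(\varepsilon nH+\max_f|A_f|_v+\varepsilon/a\big).$

*Proof.* Let $g$ be the product density on $\Theta$ whose factors are translates of $(2/a)\sin^2(\pi t/a)$, $0\le t\le a$. Then $\int g\,|\nabla\log g|_v^2=4\pi^2/a^2$. Discard the outputs with $M_y=0$, and write $\ell_y(\theta)=L_y(p_\theta)$. Define
$$\psi_y(\theta):=\min\Big\{1,\Big(3-\frac{d(p_\theta,q_y)}\varepsilon\Big)_+\Big\},\qquad u_y:=\sqrt g\;\psi_y\Big(\sqrt{\ell_y}-\tfrac12\sqrt{e^{-I}M_y}\Big)_+ .$$
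Extended by zero outside $\Theta$, the function $u_y$ is Lipschitz.

If $y$ is regular for $p_\theta$, then $u_y(\theta)^2\ge g(\theta)\ell_y(\theta)/4$. Hence
$$\iint u_y^2\,d\theta\,d\mu(y)\ge0.9/4 .\tag{7}$$

Where $u_y(\theta)>0$, inequality (6) with $p=p_\theta$ gives $\mathrm{KL}(\bar p_y\|p_\theta)\le(I+\log4)/n\le578\varepsilon^2$. Since
$$\nabla\log\ell_y(\theta)=n\sum_x\bar p_y(x)\nabla\log p_\theta(x),$$
we have $|\nabla\log\ell_y|_v\le nH$ there. Also $|\nabla\psi_y|_v\le\max_f|A_f|_v/\varepsilon$ almost everywhere, and $\nabla u_y=0$ almost everywhere on $\{u_y=0\}$. The product rule and $\int\ell_y\,d\mu(y)=1$ now give
$$\iint|\nabla u_y|_v^2\,d\theta\,d\mu(y)\le C\Big(n^2H^2+\frac{\max_f|A_f|_v^2}{\varepsilon^2}+\frac1{a^2}\Big).\tag{8}$$

By (7) and (8), some nonzero $u_y$ has $\int|\nabla u_y|_v^2/\int u_y^2$ at most a constant times the right side of (8). Any $\theta,\theta'$ in its support satisfy $\|A(\theta-\theta')\|_\infty\le6\varepsilon$. Fix such a $\theta'$. After normalization, $\xi\mapsto u_y(\theta'+6\varepsilon\xi)$ is admissible and gives the claimed bound. □

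### 5.3. Completing the Lower Bounds

**Lemma 9.** *Let $S\subseteq\mathcal X\setminus\{x_0\}$ have size $1\le m\le\varepsilon^{-2}$, and let $A^S_{fx}=f(x)-f(x_0)$ for $x\in S$. Then $\omega(A^S)\le C(n\varepsilon^2+\varepsilon m)$.*

*Proof.* Fix $v$ and put $a=1/(8m)$. For $x\in S$, let $p_\theta(x)=\theta_x$ range over $[v_x/4+a,\ v_x/4+2a]$. Give the remaining mass, which is at least $1/2$, to $x_0$.

Suppose $K:=\mathrm{KL}(p'\|p_\theta)\le578\varepsilon^2$, and let $\rho=p'/p_\theta-1$. The vector in the definition of $H$ has entries $\rho(x)-\rho(x_0)$. Its squared $v$-norm is therefore at most $8\,p_\theta\rho^2$.

We have $(1+\rho)\log(1+\rho)-\rho\ge\min\{\rho^2,|\rho|\}/3$, and every nonzero mass of $p_\theta$ is at least $a$. Splitting at $|\rho|=1$ gives
$$p_\theta\rho^2\le3K+\frac1a\Big(\sum_{|\rho(x)|>1}p_\theta(x)|\rho(x)|\Big)^2\le3K+\frac{9K^2}a\le C\varepsilon^2 .$$
Thus $H\le C\varepsilon$. Since $|A_f^S|_v\le1\le n\varepsilon^2$, Lemma 8 gives the required bound for every $v$. □

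*Proof of the lower bound in Theorem 2.* For $t\le\varepsilon^{-2}$, Lemmas 2 and 9 give
$$\Gamma(t)\le C(n\varepsilon^2+\varepsilon t),$$
because subtracting the column at $x_0$ from all columns changes $\gamma_2$ by at most $1$. For larger $t$, the same bound follows from $\Gamma(t)\le\sqrt t\le\varepsilon t$. Taking $t=\lceil n\varepsilon\rceil$ shows that $s_{2C\varepsilon}\le2n\varepsilon$. Lemma 1 completes the proof. □

*Proof of the lower bound in Theorem 3.* Apply Lemma 9 with $S=\mathcal X\setminus\{x_0\}$. Since $\omega(\mathcal F)\ge1/2$, the term $C\varepsilon N$ is at most $\omega(\mathcal F)/2$ once $\varepsilon\le c/N$. □

## 6. Examples

This section proves Corollary 1.

**Marginals.** For the lower bound, let $p_\theta$ be the product distribution with mean $\theta\in[1/4,3/4]^D$. Let $A$ be the identity and $v$ be uniform. By (2), $\lambda_v(A)\ge1/4$.

The vector defining $H$ has entries $(p'f_i-\theta_i)/(\theta_i(1-\theta_i))$. Divergence from a product distribution dominates the sum of the marginal divergences. Pinsker's inequality therefore gives $\sum_i(p'f_i-\theta_i)^2\le\mathrm{KL}(p'\|p_\theta)/2$, and so $H\le C\varepsilon/\sqrt D$. Lemma 8 now gives
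$$1\le C\big(n\varepsilon^2/\sqrt D+\varepsilon\big),$$
which proves the lower bound when $\varepsilon_0$ is small.

For the upper bound, let $\eta=\varepsilon/960$ and $n=\lceil5\sqrt D/\eta^2\rceil$. Add independent noise $\eta U+\sigma G$ to each empirical marginal, with $u(t)=\cos(\pi t/2)$ on $[-1,1]$ and $\sigma=\eta/\sqrt{\log(2D)}$. The expected error is at most $3\eta$. In each coordinate, $\tau\le\log(2D)/(n\eta)^2\le1/(n\eta)$. By Lemma 6, the total divergence is at most $(2\pi^2+2)D/(n\eta)^2\le\eta^2$. The estimator is $3\eta$-stable, and Lemma 3 applies.

**Parities.** Any $s\le2^D$ columns of the sign matrix $(1-2f(x))$ are orthogonal, so they form a matrix of trace norm $s\sqrt k$. The trace norm of a $k\times s$ matrix is at most $\sqrt{ks}$ times its $\gamma_2$ norm. Hence $\sqrt s\le1+2\Gamma(s)\le3\Gamma(s)$, and $s_\varepsilon=\Theta(\varepsilon^{-2})$ in the stated range. Apply Theorem 2.

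**Halfspaces.** We use three published bounds.

- Every $s$-point set in $\mathbb R^D$ has halfspace discrepancy $O_D(s^{1/2-1/(2D)})$ (Matoušek, 1995).
- A cubical grid of $s$ points has halfspace discrepancy $\Omega_D(s^{1/2-1/(2D)})$ (Alexander, 1990).
- The hereditary discrepancy of a matrix with $k$ rows lies between $c\gamma_2/\log(2k)$ and $C\gamma_2\sqrt{\log(2k)}$ (Matoušek et al., 2020).

Here $\log k=O_D(\log M)$. Using subgrids for the lower bound, we obtain $\Gamma(s)=s^{1/2-1/(2D)}$ for $s\le M^D$, up to factors polylogarithmic in $M$. Since $M^D\ge\varepsilon^{-2}$, it follows that $s_\varepsilon=\varepsilon^{-2D/(D+1)}$ up to such factors. Apply Theorem 2. □

## 7. Infinite Domains

This section proves Theorem 4.

### 7.1. Finite Littlestone Dimension Suffices

An algorithm is *$(1,\delta)$-private* if its output laws $P,Q$ on inputs differing in one entry always satisfy $P(E)\le eQ(E)+\delta$. We use the sanitization theorem of Ghazi et al. (2021, Corollary 1.2 and its formal version). For $\alpha,\delta\in(0,1)$, it provides a $(1,\delta)$-private algorithm on $\mathrm{poly}(\mathrm{Ld},\mathrm{Ld}^*,1/\alpha,\log(1/\delta))$ points. On every input, with probability at least $1-\alpha$, its output in $[0,1]^{\mathcal F}$ is within $\alpha$ of all the empirical test means.

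Restrict to a finite subdomain and take $\alpha=\varepsilon/400$. Run this algorithm on $\lceil C\,\mathrm{Ld}/\alpha^2\rceil$ disjoint blocks and average the results. Let $n$ be the total number of observations. The resulting estimator is $(1,\delta)$-private. Since $n$ is polylogarithmic in $1/\delta$, we can arrange $n\delta\le0.01$ with $n=\mathrm{poly}(\mathrm{Ld},\mathrm{Ld}^*,1/\varepsilon)$.

The VC dimension is at most $\mathrm{Ld}$, so the VC inequality gives $\mathbb E\,d(\hat q_m,q)\le\alpha$ for all $q$ and $m\ge n$. Hence $\mathbb E\|Y-Fp\|_\infty\le3\alpha$, and the error is at most $\varepsilon/4$ with probability at least $0.97$.

It remains to bound the information, for which a crude form of the argument of Rogers et al. (2016) suffices. Let $P_i$ denote both the law and the density of $Y$ given $Z_1,\dots,Z_i$. Privacy gives $P_i(E)\le eP_{i-1}(E)+\delta$. For $E=\{P_i>e^2P_{i-1}\}$, this implies $P_i(E)\le2\delta$. Telescoping over $i$ shows that $\kappa(Y\mid Z)\le e^{2n}L_Y(p)$ with probability at least $1-2n\delta\ge0.98$.

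Theorem 1, with accuracy $\varepsilon/4$ and $I=2n$, now gives $n_\varepsilon\le Cn/\varepsilon^2$ on every finite subdomain. □

### 7.2. Finite Littlestone Dimension Is Necessary

We combine (6) with the Ramsey method of Alon et al. (2019), which Livni & Moran (2020) adapted to information bounds.

A family of Littlestone dimension at least $2^T$ contains $T$ thresholds, by a theorem of Shelah and Hodges (see Alon et al., 2019). That is, there are points labeled $1,\dots,T$ and tests $f_1,\dots,f_T$ with $f_j(i)=\mathbb 1\{i\le j\}$. It suffices to show that an $\varepsilon$-universal compressor on these points needs $n\ge c\log^*T$.

Use the compressor of Lemma 7. Let $a(y)$ be the least $j$ with $q_yf_j\ge1/2$. Color each set $B=\{b_1<\dots<b_{n+1}\}$ by the vector
$$\Big(\big\lfloor10(n+1)\Pr\big(a(Y)\ge b_i\big)\big\rfloor\Big)_{i=1}^{n+1},$$
where the input for the $i$-th entry is a uniformly random ordering of $B\setminus\{b_i\}$. There are at most $Q=(10n+11)^{n+1}$ colors.

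Put $M=\lceil2e^{10n}\rceil$. By the Erdős–Rado bound, there is a monochromatic set of size $M$ whenever $T$ exceeds a tower of height $n+1$ topped by $3MQ\log_2Q$. That tower has iterated logarithm at most $Cn$. So it suffices to rule out a monochromatic set $J=\{j_1<\dots<j_M\}$.

Let $p$ be uniform on $J$. If $y$ is regular for $p$, then $d(q_y,p)\le2\varepsilon$, so $j_i\le a(y)<j_{i+1}$ for some $i<M$. Write $D_y=\{j_i,j_{i+1}\}$. We split the event that $Y$ is regular into three cases.

**The sample has a repetition.** This has probability at most $n^2/M\le0.1$.

**The sample meets $D_Y$.** For regular $y$, inequality (6) and data processing give
$$\bar p_y(D_y)\log(M/2)\le576\varepsilon^2+\log2\le1 .$$
Given $Y=y$, the sample therefore meets $D_y$ with probability at most $n\bar p_y(D_y)\le0.1$.

**The sample has no repetition and misses $D_Y$.** Condition on the set $S$ of sample points, whose order is then uniformly random. Its removal splits $J$ into at most $n+1$ runs of consecutive elements. In the present case, $b\le a(Y)<b'$, where $b$ and $b'$ are the first and last elements of some run.

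For a fixed run, the sets $S\cup\{b\}$ and $S\cup\{b'\}$ have the same color, and the added point has the same rank in both. Hence $\Pr(b\le a(Y)<b'\mid S)\le1/(10(n+1))$. Summing over the runs bounds this case by $0.1$.

Altogether, $Y$ is regular with probability at most $0.3$, contradicting Lemma 7. □

## Conclusion

For losses given by finitely many bounded linear tests on a finite domain, the best model-independent compressor has sample complexity $s_\varepsilon(\mathcal F)/\varepsilon$, up to a factor $O(\log(2k)\sqrt{\log N})$. At high accuracy it is $\omega(\mathcal F)/\varepsilon^2$, up to constants. Both bounds come from the same mechanism: ML succeeds for all models when the summary is accurate yet reveals little about individual observations, and its success forces such a summary to exist.

These results are statistical, and we make no claim that the compressed likelihoods can be maximized efficiently. They do not cover nonlinear losses, such as those for which profile maximum likelihood was designed.
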